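# A short consistency proof for the deconvolution of a nonnegative input under Gaussian noise of unknown variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schwarz, Van Bellegem and Florens (2010) estimate the law of a nonnegative input observed with an independent, centred Gaussian error of unknown positive variance. Their main theorem states that a minimum distance estimator of this law and of the noise level is strongly consistent. Its proof combines an identification theorem, a compactness lemma and a closure lemma in an argument by contradiction. We replace that argument and its three ingredients by one elementary inequality: on the normal quantile scale, the left tail of the observed law lies between two parallel lines whose slope determines the noise level. The resulting proof is direct and self-contained, and it needs no density or moment condition on the input.

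**Keywords:** Production frontier, deconvolution, unknown noise level, minimum distance estimation

## 1 Introduction

Efficiency analysis compares production units with the frontier of what can be produced. For a unit with input $X\geqslant 0$ and output $Y$, the frontier at output level $y$ is, under free disposability, the left endpoint of the law of $X$ given $Y\geqslant y$. Cazals, Florens, and Simar (2002) approximate this endpoint by integrating a power of the conditional survival function. Their method therefore relies on a consistent estimator of a survival function.

Such an estimator is harder to obtain when the recorded input is $Z=X+\varepsilon$, where $\varepsilon$ is an independent $N(0,\sigma^2)$ error and $\sigma>0$ is unknown. Schwarz, Van Bellegem, and Florens (2010), henceforth SVF, fit a discrete law on $[0,\infty)$ and a noise level jointly to the empirical survival function of $Z$. Their main result, Theorem 3.2, says that both components converge almost surely to the truth.

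The proof in SVF has two parts. The first is the usual minimum distance step, which shows that the fitted law of $Z$ converges. The second must separate the input from the noise, and it imports three results from Schwarz and Van Bellegem (2010). Assuming that consistency fails, a compactness lemma supplies a subsequence along which both components converge. Fatou's lemma shows that the limit fits the law of $Z$ exactly, and a closure lemma places it in a suitable class. An identification theorem for that class then gives a contradiction.

In this article the second part is replaced by a computation. Let $\Phi$ be the standard normal distribution function, $S^Z$ the survival function of $Z$, and $a\geqslant0$ any upper bound for the median of $Z$. One differentiation shows that

$$u\;\leqslant\;\sigma\,\Phi^{-1}\big(S^Z(-u)\big)\;\leqslant\;u+a\qquad\text{for all }u>0. \tag{1.1}$$

Thus the single value $S^Z(-u)$ determines $\sigma$ up to a relative error $a/u$. The fitted models obey the same inequality, eventually with a common $a$, so the fitted noise levels converge. The law of the input is then recovered by dividing characteristic functions, as if the variance were known. No subsequence is extracted, and identification becomes a consequence of the argument rather than an ingredient.

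Section 2 reviews related work and the origin of the ideas we use. Section 3 states the inequality and the consistency theorem, and Section 4 concludes. Complete proofs are in the appendix.

## 2 Deconvolution with an unknown noise level

When $\sigma$ is known, the characteristic function of $X$ is that of $Z$ multiplied by $e^{\sigma^2t^2/2}$. This relation underlies the classical deconvolution estimators (Carroll & Hall, 1988; Fan, 1991) and the last step of our proof. When $\sigma$ is unknown, a Gaussian component can be moved between $X$ and $\varepsilon$, so the law of $X$ must be restricted. Two kinds of restriction are relevant here.

The first kind bears on an integral transform of the law of $X$. The noise level is then read from the behaviour at infinity of the corresponding transform for $Z$ (Matias, 2002; Butucea & Matias, 2005; Meister, 2006). We share with these papers the plan of treating $\sigma$ first and deconvolving afterwards. We read $\sigma$ from the survival function, because this is what the SVF contrast controls.

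The second kind bears on the support. Schwarz and Van Bellegem (2010) obtain identification among the laws that give no mass to some set of positive Lebesgue measure, and prove consistency of a minimum distance estimator under a slightly stronger condition. Their paper and SVF are the closest earlier work, and we know of no other proof of the SVF theorem. Different estimators of a boundary under noise of unknown variance are studied by Kneip, Simar, and Van Keilegom (2012) and by Florens, Simar, and Van Keilegom (2019).

The upper bound in (1.1) is not new in itself. It is a Gaussian case of the fact that convolving a log-concave law with any other law moves its quantiles apart (Lewis & Thompson, 1981; Klaassen, 1985). It also follows from the Lipschitz property of Gaussian smoothing in Salman et al. (2019, Lemma 2). We prove the case we need from scratch, with the multiplier device familiar from the Neyman–Pearson lemma. Our contribution is to pair this bound with the lower bound given by $X\geqslant0$, and to show that the pair does the work of the whole compactness and identification argument.

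## 3 Estimation of the survival function from noisy inputs

### 3.1 Identification of the noise level

Let $Z_1,Z_2,\ldots$ be independent copies of

$$Z=X+\varepsilon,\qquad X\geqslant 0,\qquad \varepsilon\sim N(0,\sigma^2),\qquad \sigma>0, \tag{3.1}$$

with $X$ and $\varepsilon$ independent. We write $P^X$, $S^X(t)=\mathbb P(X>t)$ and $\psi^X$ for the law, survival function and characteristic function of $X$, and similarly for $Z$.

If $U$ has survival function $S$ and $s\geqslant0$, then $\phi_s\star S$ denotes the survival function of $U+sN$, where $N$ is standard normal and independent of $U$. For $s>0$, conditioning on $N$ or on $U$ gives

$$(\phi_s\star S)(t)=\mathbb E\,S(t-sN)=\mathbb E\,\Phi\Big(\frac{U-t}{s}\Big). \tag{3.2}$$

In particular, $S^Z=\phi_\sigma\star S^X$ is continuous and takes its values in $(0,1)$.

**Proposition 3.1.** *Let $S$ be the survival function of a nonnegative random variable, let $s>0$, and put $T=\phi_s\star S$. If $a\geqslant0$ and $T(a)\leqslant 1/2$, then*

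$$u\;\leqslant\; s\,\Phi^{-1}\big(T(-u)\big)\;\leqslant\; u+a\qquad\text{for all }u>0.$$

In model (3.1) this gives the explicit formula

$$\sigma=\lim_{u\to\infty}\frac{u}{\Phi^{-1}(S^Z(-u))}.$$

The law of $Z$ therefore determines $\sigma$, and with it $\psi^X$.

### 3.2 Consistency of the estimator

We recall the construction of SVF. For positive integers $k$ and $D$, let

$$\Delta^{(k,D)}=\{\delta\in\mathbb R^k:0\leqslant\delta_1\leqslant\dots\leqslant\delta_k\leqslant D\}.$$

To each $\delta\in\Delta^{(k,D)}$ corresponds the law $P_\delta$ with survival function

$$S_\delta(t)=\frac1k\sum_{j=1}^k\mathbb 1(\delta_j>t).$$

Fix a strictly positive probability density $h$ on $\mathbb R$, and write $\|f\|=\int|f(t)|\,h(t)\,\mathrm dt$. Let $\hat S_n^Z(t)=n^{-1}\sum_{i=1}^n\mathbb 1(Z_i>t)$. Given positive integers $k_n$ and $D_n$, the estimator is any pair

$$(\hat\delta(n),\hat\sigma_n)\in\underset{\delta\in\Delta^{(k_n,D_n)},\;s\in[0,D_n]}{\arg\min}\;\big\|\phi_s\star S_\delta-\hat S_n^Z\big\|. \tag{3.3}$$

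A minimizer exists, since the parameter set is compact and the contrast is continuous by dominated convergence.

**Theorem 3.2** (SVF, Theorem 3.2). *In model (3.1), suppose that $k_n\to\infty$ and $D_n\to\infty$. Then, almost surely, every choice of minimizers in (3.3) satisfies*

$$P_{\hat\delta(n)}\to P^X\ \text{ weakly}\qquad\text{and}\qquad\hat\sigma_n\to\sigma .$$

The condition $X\geqslant0$ is part of the production model of SVF. It is also necessary, because a weak limit of laws on $[0,\infty)$ is again a law on $[0,\infty)$. Nothing else is asked of $P^X$, and $k_n$ and $D_n$ may diverge at any rates. In particular, we do not need the finite mean that is implicitly used in the proof of Lemma A.1 of SVF.

## 4 Conclusion and further research

For a nonnegative input with Gaussian noise, one tail probability and a bound on the median locate the noise level with an explicit error. This reduces the consistency theorem of SVF to two routine steps, a minimum distance comparison and a division of characteristic functions.

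The data enter the proof only through the uniform convergence of $\hat S_n^Z$. The proof therefore applies unchanged to the law of $X$ given $Y\geqslant y$, provided that $\mathbb P(Y\geqslant y)>0$ and $\varepsilon$ is independent of $(X,Y)$. This is the form in which SVF use the theorem in their subsequent study of the robust $m$-frontier, which we do not revisit.

Since Proposition 3.1 is not asymptotic, it could serve as a starting point for rates of convergence. Such a study would call for quantitative conditions on $h$, $k_n$ and $D_n$.

## A Proofs

The outside results we use are dominated convergence and two textbook theorems.

- **Glivenko–Cantelli.** Almost surely, $\sup_t|\hat S_n^Z(t)-S^Z(t)|\to0$.
- **Continuity theorem, with a given limit.** Laws $Q_n$ on $\mathbb R$ converge weakly to a law $Q$ if and only if their characteristic functions converge pointwise to that of $Q$.

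### A.1 Proof of Proposition 3.1

Let $U\geqslant0$ have survival function $S$. By (3.2), $T(-u)\geqslant\Phi(u/s)$, which is the lower bound.

For the upper bound, put $v=(u+a)/s>0$ and $c=e^{-v^2/2}$. The function $w\mapsto\Phi(w+v)-c\,\Phi(w)$ has derivative $c\,\Phi'(w)(e^{-vw}-1)$, so it is largest at $w=0$. Evaluating it at $w=(U-a)/s$ and taking expectations, we get from (3.2)

$$T(-u)-c\,T(a)\leqslant\Phi(v)-c/2 .$$

Since $T(a)\leqslant1/2$, it follows that $T(-u)\leqslant\Phi(v)$. □

### A.2 Proof of Theorem 3.2

Fix an outcome for which $\hat S_n^Z\to S^Z$ uniformly, and fix any sequence of minimizers. The rest of the argument is deterministic. Write $T_n=\phi_{\hat\sigma_n}\star S_{\hat\delta(n)}$ for the fitted survival function of $Z$. We begin with the standard minimum distance step, which corresponds to Lemmas A.1 and A.2 of SVF.

**Lemma A.1.** *For every $t\in\mathbb R$, $T_n(t)\to S^Z(t)$.*

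**Proof.** Round $S^X$ upwards and truncate it:

$$R_n(t)=k_n^{-1}\big\lceil k_nS^X(t)\big\rceil\,\mathbb 1(t<D_n).$$

This function is nonincreasing and right-continuous, and its values are multiples of $1/k_n$. It equals $1$ for $t<0$ and $0$ for $t\geqslant D_n$. Hence $R_n=S_\delta$ for some $\delta\in\Delta^{(k_n,D_n)}$.

As $R_n\to S^X$ pointwise, (3.2) and dominated convergence give $\phi_\sigma\star R_n\to S^Z$, first pointwise and then in $\|\cdot\|$. Once $D_n\geqslant\sigma$, the pair $(\delta,\sigma)$ competes in (3.3), so

$$\|T_n-S^Z\|\leqslant\|\phi_\sigma\star R_n-S^Z\|+2\,\|\hat S_n^Z-S^Z\|\to0 .$$

For $\eta>0$, monotonicity now gives

$$T_n(t)\int_t^{t+\eta}h\;\geqslant\;\int_t^{t+\eta}T_n\,h\;\longrightarrow\;\int_t^{t+\eta}S^Z h\;\geqslant\; S^Z(t+\eta)\int_t^{t+\eta}h .$$

Since $h>0$, we obtain $\liminf_n T_n(t)\geqslant S^Z(t+\eta)$. The interval $[t-\eta,t]$ gives $\limsup_n T_n(t)\leqslant S^Z(t-\eta)$ in the same way. Let $\eta\to0$ and use the continuity of $S^Z$. □

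**Proof of Theorem 3.2.** Choose $a>0$ with $S^Z(a)<1/2$. By Lemma A.1, for all large $n$ we have $T_n(a)\leqslant1/2$ and $T_n(-1)<1$. The second inequality forces $\hat\sigma_n>0$, so Proposition 3.1 applies to $T_n$ as well as to $S^Z$.

Fix $u>0$. By Lemma A.1,

$$q_n:=\Phi^{-1}\big(T_n(-u)\big)\;\longrightarrow\; q:=\Phi^{-1}\big(S^Z(-u)\big).$$

By Proposition 3.1, both $\hat\sigma_nq_n$ and $\sigma q$ lie in $[u,u+a]$. Therefore $q\geqslant u/\sigma>0$ and $|\hat\sigma_n-\sigma q/q_n|\leqslant a/q_n$ for large $n$, whence

$$\limsup_{n\to\infty}|\hat\sigma_n-\sigma|\leqslant\frac aq\leqslant\frac{a\sigma}{u}.$$

As $u$ is arbitrary, $\hat\sigma_n\to\sigma$.

Finally, let $\psi_n$ be the characteristic function of $P_{\hat\delta(n)}$. By Lemma A.1 the fitted laws of $Z$ converge weakly to $P^Z$, so for every $t$

$$\psi_n(t)\,e^{-\hat\sigma_n^2t^2/2}\;\longrightarrow\;\psi^X(t)\,e^{-\sigma^2t^2/2}.$$

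Because $\hat\sigma_n\to\sigma$, this gives $\psi_n(t)\to\psi^X(t)$. By the continuity theorem, $P_{\hat\delta(n)}\to P^X$ weakly. □
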